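# Inertial Anchoring Method for Set-Valued Nonmonotone Variational Inequalities on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities on a closed convex subset of a finite-dimensional complete Riemannian manifold. The vector field is set-valued and upper semicontinuous with compact convex values, and it need not be monotone in any sense. Our method combines inertial projection steps with short geodesic steps towards stored anchor points. On every Hadamard manifold, if a Minty solution exists, the whole sequence converges to a solution that is at least as close to a prescribed point as any Minty solution. For solvable pseudomonotone problems the limit is the nearest solution. No convexity of half-spaces is needed, and curvature bounds are used only on balls. On an arbitrary complete manifold, a search through small balls gives the same convergence, with the distance estimate holding up to any prescribed positive tolerance. On a flat cylinder, no deterministic method based on point evaluations can remove this tolerance. A dimension-free complexity bound is also proved for Hadamard manifolds with lower bounded curvature.

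**AMS subject classifications:** 47J20, 65K05, 90C33

**Key words:** Variational inequality, set-valued vector field, Minty solution, Hadamard manifold, Halpern iteration, inertial term.

## 1. Introduction

Variational inequalities on Hadamard manifolds, that is, complete simply connected manifolds of nonpositive curvature, go back to Németh [17]. Li and Yao [15] developed the theory for set-valued fields on general Riemannian manifolds and analyzed a proximal point method for monotone fields.

Several explicit methods have appeared since. Tang and Huang [19] and Tang *et al.* [20] gave projection methods for single-valued pseudomonotone fields on Hadamard manifolds. Batista *et al.* [3] treated set-valued maximal monotone fields, assuming that certain half-spaces are convex. Ansari and Babu [2] proposed an extragradient-type method for single-valued nonmonotone fields. Hu *et al.* [13] obtained rates for Lipschitz monotone fields.

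More is known in linear spaces. Konnov's combined relaxation methods [14] apply to set-valued problems whose dual problem is solvable. Ye and He [22] and Burachik and Díaz Millán [4] proved convergence of the whole sequence without monotonicity, for continuous single-valued and continuous set-valued maps respectively. Both project onto the intersection of all previous half-spaces. Díaz Millán [6] computes the nearest solution of a set-valued monotone problem by means of an oracle for the Minty gap.

We now state our problem. Let $\mathscr M$ be a connected, complete, finite-dimensional Riemannian manifold with distance $d$. If $x$ and $q$ are joined by a unique minimizing geodesic $\gamma:[0,1]\to\mathscr M$, we write $\mathrm{Exp}_x^{-1}q:=\gamma'(0)$. Conditions involving this symbol are imposed only where it is defined, which on a Hadamard manifold is everywhere. Let $C\subset\mathscr M$ be nonempty, closed and convex, where convex means that any two points of $C$ are joined by a minimizing geodesic lying in $C$. Given sets $V(x)\subset T_x\mathscr M$ for $x\in C$, we seek $x\in C$ for which some $v\in V(x)$ satisfies

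$$\langle v,\mathrm{Exp}_x^{-1}q\rangle\ge0\quad\text{for all}\quad q\in C.\tag{1.1}$$

The solution set is denoted by $\mathscr S$. A point $s\in C$ is a *Minty solution* if

$$\langle v,\mathrm{Exp}_y^{-1}s\rangle\le0\quad\text{for all}\quad y\in C,\ v\in V(y).\tag{1.2}$$

These points form the set $\mathscr S_M$. If (1.2) holds for all $y\in C$ near $s$, then $s$ is a *local* Minty solution. The field $V$ is *pseudomonotone* if, for $x,y\in C$, $v\in V(x)$ and $w\in V(y)$, the inequality $\langle v,\mathrm{Exp}_x^{-1}y\rangle\ge0$ implies $\langle w,\mathrm{Exp}_y^{-1}x\rangle\le0$. In that case $\mathscr S\subset\mathscr S_M$.

The closest earlier result is due to Yao, Jin and Zhao [21, Theorem 4.1]. Their inertial Halpern-type method converges to the solution nearest to a prescribed point $u$, provided that $\mathscr S\ne\emptyset$ and

- $\mathscr M$ is a Hadamard manifold with curvature bounded below;
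- $V$ is single-valued, continuous and pseudomonotone;
- the half-spaces $\{x\mid\langle V(y_n),\mathrm{Exp}_{y_n}^{-1}x\rangle\le0\}$ generated by the method are convex.

The last condition is restrictive. If all half-spaces of this form are convex, their boundaries are totally geodesic. In dimension at least three, Cartan's axiom of planes [5] then forces constant curvature. Even for convex minimization, recent hybrid methods either keep this condition [16] or use horoballs and require extra structure of the objective [7]. The extension to set-valued fields on general Riemannian manifolds is left open in [21].

We construct a different method, which needs none of the three conditions. For upper semicontinuous $V$ with nonempty compact convex values, we prove the following.

1. On every Hadamard manifold, if $\mathscr S_M\neq\emptyset$, the whole sequence converges to some $\bar x\in\mathscr S$ with $d(u,\bar x)\le d(u,\mathscr S_M)$. If $V$ is pseudomonotone and $\mathscr S\ne\emptyset$, then $\bar x$ is the nearest solution (Theorem 4.1).
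2. On every complete manifold, if $\mathscr S_M\neq\emptyset$ and $\eta>0$ is prescribed, the whole sequence converges to some $\bar x\in\mathscr S$ with $d(u,\bar x)\le d(u,\mathscr S_M)+\eta$. For convergence to a solution, a local Minty solution suffices (Theorem 4.2). On a flat cylinder, no deterministic method based on point evaluations attains $\eta=0$, even for monotone fields (Proposition 5.1).
3. On a Hadamard manifold with curvature at least $-\kappa$, if $d(u,\mathscr S_M)\le R$ and $V$ is bounded by $M$, a $(\delta,\epsilon)$-solution is found with $O\big((1+R\sqrt\kappa)R^2M^2\delta^{-2}\epsilon^{-2}\big)$ evaluations (Theorem 5.1).

The method uses one arbitrary element of $V(x_n)$ per iteration, has no line search, and allows any fixed inertial parameter in $[0,1)$. Its geometric input consists of bounds for the Hessian of the squared distance on balls.

Several ingredients have precedents. Moving towards an anchor is Halpern's device [10], and adaptive anchoring parameters were studied by He *et al.* [12]. We maintain a lower bound for the distance to the solutions, as in Haugazeau's method [11], and we improve it by averaging two quadratic estimates, as in [8]. Keeping old information to force convergence is the idea of [4, 22]. Our estimate of the inertial term follows Alvarez and Attouch [1]. The new element is an anchoring rule that does the work of the half-spaces using only distances and strong convexity of $d^2(\cdot,s)$.

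Section 2 collects the geometric tools. Section 3 describes the algorithms, and Section 4 proves their convergence. Section 5 contains the complexity bound and the impossibility result. Section 6 concludes.

## 2. Preliminaries

We write $B[c,r]$ for a closed ball, $t_+:=\max\{t,0\}$, and $\Pi_Cw$ for any point of $C$ nearest to $w$.

**Definition 2.1.** Let $0<\mu\le1\le\zeta$. A closed ball $B$ is *$(\mu,\zeta)$-regular* if the following hold. Any two points of $B$ are joined by a unique minimizing geodesic of $\mathscr M$, and this geodesic lies in $B$. For each $q\in B$, the function $d^2(\cdot,q)$ is smooth near $B$, and at all points of $B$,

$$2\mu\|\xi\|^2\le\operatorname{Hess}d^2(\cdot,q)(\xi,\xi)\le2\zeta\|\xi\|^2 .$$

The first part of the next statement is the Hessian comparison theorem. The second follows from Whitehead's theorem on convex balls, because $d^2$ is smooth near the diagonal and $\operatorname{Hess}d^2(\cdot,q)$ at $q$ is twice the metric.

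**Proposition 2.1** (cf. Sakai [18, Chapters IV and V]).

1. *On a Hadamard manifold, $d^2(\cdot,q)$ is smooth. If the sectional curvature is at least $-\kappa\le0$ along the geodesic from $q$ to $x$, then the eigenvalues of $\frac12\operatorname{Hess}d^2(\cdot,q)$ at $x$ lie in $[1,\,1+\sqrt\kappa\,d(x,q)]$. Hence $B[c,r]$ is $(1,\,1+2r\sqrt\kappa)$-regular whenever the curvature on it is at least $-\kappa$. By compactness, such a $\kappa$ exists for every ball.*
2. *Every point of $\mathscr M$ is the center of arbitrarily small $(1/2,2)$-regular balls.*

Let $B$ be $(\mu,\zeta)$-regular, $q\in B$ and $\varphi:=d^2(\cdot,q)$. Then $\operatorname{grad}\varphi(x)=-2\,\mathrm{Exp}_x^{-1}q$. For a geodesic $\gamma(t)=\mathrm{Exp}_x(t\xi)$, $t\in[0,1]$, contained in $B$, Taylor's formula gives

$$\mu\|\xi\|^2\le\varphi(\gamma(1))-\varphi(x)+2\langle\xi,\mathrm{Exp}_x^{-1}q\rangle\le\zeta\|\xi\|^2,\tag{2.1}$$

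$$\varphi(\gamma(t))\le(1-t)\varphi(x)+t\varphi(\gamma(1))-\mu t(1-t)\|\xi\|^2.\tag{2.2}$$

The upper bound in (2.1) plays the role of the trigonometric inequality of Zhang and Sra [23]. By (2.2), smaller balls concentric with $B$ are convex. Projections behave as follows.

**Lemma 2.1.** *Let $B$ be $(\mu,\zeta)$-regular and suppose that $w$ and $z=\Pi_Cw$ lie in $B$. Then*

$$d^2(z,q)+\mu\,d^2(w,z)\le d^2(w,q)\quad\text{for all}\quad q\in C\cap B.\tag{2.3}$$

*Proof.* The geodesic from $z$ to $q$ lies in $C$, so $d^2(\cdot,w)$ restricted to it is minimal at $z$. Hence $\langle\mathrm{Exp}_z^{-1}w,\mathrm{Exp}_z^{-1}q\rangle\le0$. Now apply the lower bound in (2.1) with $x=z$ and $\xi=\mathrm{Exp}_z^{-1}w$. □

Our only standing assumption on the field is upper semicontinuity, in the following form.

**(A1)** Each $V(x)$, $x\in C$, is nonempty, compact and convex. The graph of $V$ is closed in $T\mathscr M$, and $V$ is bounded on bounded subsets of $C$.

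Near a point that is not a solution, a single test point violates (1.1) uniformly.

**Lemma 2.2.** *Let (A1) hold, $x\in C\setminus\mathscr S$ and $\rho>0$. Then there are $q\in C$ with $d(x,q)<\rho$, a number $\sigma>0$ and a neighborhood $U$ of $x$ such that*

$$\langle v,\mathrm{Exp}_y^{-1}q\rangle\le-\sigma\max\{1,\|v\|\}\quad\text{for all}\quad y\in U\cap C,\ v\in V(y).\tag{2.4}$$

*Proof.* After decreasing $\rho$, we may assume that $B[x,\rho]$ is regular. Consider the cone

$$K:=\{t\,\mathrm{Exp}_x^{-1}q\mid t\ge0,\ q\in C,\ d(x,q)<\rho\}.$$

For small $a,b\in T_x\mathscr M$, let $F(a,b)$ be the image under $\mathrm{Exp}_x^{-1}$ of the midpoint of $\mathrm{Exp}_xa$ and $\mathrm{Exp}_xb$. The map $F$ is smooth, with $F(a,0)=a/2$ and $F(0,b)=b/2$. Hence $F(ta,tb)/t\to(a+b)/2$ as $t\downarrow0$. For $a,b\in K$ and small $t>0$, convexity of $C$ gives $F(ta,tb)\in K$. Thus $\overline K$ is a closed convex cone.

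Every vector $\mathrm{Exp}_x^{-1}q$ with $q\in C$ belongs to $K$. Since $x\notin\mathscr S$, the compact convex set $V(x)$ is disjoint from the dual cone of $\overline K$. Strict separation and the bipolar theorem give $a\in\overline K$ with $\max_{v\in V(x)}\langle v,a\rangle<0$. By approximation and scaling, we may take $a=\mathrm{Exp}_x^{-1}q$ with $q\in C$ and $d(x,q)<\rho$. Inequality (2.4) now follows from (A1) and the continuity of $y\mapsto\mathrm{Exp}_y^{-1}q$ near $x$. □

## 3. An Inertial Anchoring Algorithm

We first describe a procedure that works on one regular ball, and then two ways of calling it. Fix $\theta\in[0,1)$, a set $\mathscr N$ of nonnegative integers, and sequences $\{\alpha_n\}$ and $\{\beta_n\}$ with the following properties.

**(A2)** Both sequences are positive and nonincreasing, and $\alpha_n\le(1-\theta)\beta_n$.

**(A3)** $\sum_n\alpha_n^2<\infty$, $\ \beta_n\to0$, and $\sum_n\alpha_n\beta_n=\infty$.

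One admissible choice is

$$\beta_n=\beta_0(n+1)^{-1/4},\qquad\alpha_n=(1-\theta)\beta_0(n+1)^{-3/4}.\tag{3.1}$$

---

**Algorithm 3.1** Inertial Anchoring on a Ball

1: Take $c\in\mathscr M$, $R>0$, and $\mu,\zeta$ such that $B:=B[c,R+4\beta_0]$ is $(\mu,\zeta)$-regular. Set $y:=\Pi_Cc$, $L:=d^2(c,y)$ and $n:=0$.

2: The *anchors* of iteration $n$ are the pair $(c,0)$, the pairs $(x_k,L_k)$ with $k\in\mathscr N$ and $k<n$, and, if $n\ge1$, the pair $(x_k,L_k)$ for the latest start index $k<n$ (see step 3). While $L\le R^2$ and some anchor $(a,\ell)$ satisfies

$$d(y,a)>2\beta_n+\sqrt{(L-\ell)_+},\tag{3.2}$$

perform the *anchor step*

$$y:=\Pi_C\Big(\mathrm{Exp}_y\Big(\frac{\beta_n}{d(y,a)}\mathrm{Exp}_y^{-1}a\Big)\Big),\qquad L:=L+\beta_n^2.\tag{3.3}$$

3: If $L>R^2$, then exit. Otherwise set $x_n:=y$ and $L_n:=L$. Call $n$ a *start index* if $n=0$ or if an anchor step was made in this iteration. For a start index put $p_n:=0$ and $\bar e_n:=0$. Otherwise put $p_n:=-\mathrm{Exp}_{x_n}^{-1}x_{n-1}$ and $\bar e_n:=e_{n-1}$.

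4: Take any $v_n\in V(x_n)$. Let $g_n:=v_n/\|v_n\|$ if $v_n\ne0$, and $g_n:=0$ otherwise. Compute

$$\xi_n:=\theta p_n-\alpha_ng_n,\qquad z_n:=\Pi_C(\mathrm{Exp}_{x_n}\xi_n),\tag{3.4}$$

$$r_n:=\theta\|p_n\|^2+\|\xi_n\|^2,\qquad e_n:=\theta\bar e_n+\frac\zeta\mu r_n.\tag{3.5}$$

5: Set $y:=z_n$ and $L:=L_n-e_n$, increase $n$ by one, and return to step 2.

---

A *block* consists of a start index and all subsequent indices before the next start index. If $n$ and $n+1$ lie in the same block, then $x_{n+1}=z_n$ and $L_{n+1}=L_n-e_n\le L_n$.

**Remark 3.1.** The number $\mu L$ is a lower bound for $d^2(c,s)-d^2(y,s)$ for every Minty solution $s$ close enough to $c$ (Lemma 4.3). A forward step (3.4) lowers $L$ by $e_n$, and an anchor step raises it by $\beta_n^2$. An exit proves that no such $s$ exists.

**Remark 3.2.** In Euclidean space one takes $\mu=\zeta=1$. Inside a block, the forward step is then

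$$z_n=\Pi_C\big(x_n+\theta(x_n-x_{n-1})-\alpha_ng_n\big),$$

and (3.3) is the Halpern step $y:=\Pi_C(ta+(1-t)y)$ with $t=\beta_n/\|y-a\|$.

**Remark 3.3.** With the choice (3.1), only $O(\sqrt n)$ anchor steps occur in the first $n$ iterations, by (4.8) below. The set $\mathscr N$ may be as sparse as desired, so the memory may grow arbitrarily slowly. For pseudomonotone fields on Hadamard manifolds, $\mathscr N=\emptyset$ is allowed.

On a Hadamard manifold we enlarge a ball around the prescribed point $u\in\mathscr M$.

---

**Algorithm 3.2** Hadamard Manifolds

1: Choose $R>0$.

2: Take $\kappa\ge0$ such that the curvature on $B[u,R+4\beta_0]$ is at least $-\kappa$. Call Algorithm 3.1 with $c=u$, $\mu=1$ and $\zeta=1+2(R+4\beta_0)\sqrt\kappa$.

3: If the call exits, double $R$ and return to step 2.

---

On a general manifold we use many small balls. For $\eta>0$, an *$\eta$-cover* is a finite or infinite list of pairs $(c_j,R_j)$ such that

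- $0<R_j\le\eta/2$ and $B[c_j,2R_j]$ is $(1/2,2)$-regular;
- the balls $B[c_j,R_j/2]$ cover $\mathscr M$;
- $d(u,c_j)$ is nondecreasing in $j$.

Such a list exists. By Proposition 2.1, each compact set $\{x\mid i\le d(u,x)\le i+1\}$ is covered by finitely many admissible balls $B[c,R/2]$ with centers in that set. A bounded set then contains only finitely many centers, so the centers can be sorted by their distance from $u$. The list depends on neither $C$ nor $V$.

---

**Algorithm 3.3** Complete Manifolds

1: Take a list of pairs $(c_j,R_j)$ with $B[c_j,2R_j]$ being $(1/2,2)$-regular, and begin with the first pair.

2: Call Algorithm 3.1 with $c=c_j$, $R=R_j$, $\mu=1/2$, $\zeta=2$, and with both step sequences multiplied by $R_j/(4\beta_0)$.

3: If the call exits, pass to the next pair, if there is one, and return to step 2.

---

The rescaling preserves (A2) and (A3) and makes $B=B[c_j,2R_j]$. In both algorithms, a call that never exits produces all but finitely many of the iterates.

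## 4. Convergence Analysis

Lemmas 4.1–4.5 concern one call of Algorithm 3.1. Conditions (A1) and (A2) are assumed throughout, and

$$\Gamma:=\frac{2}{(1-\theta)^3}.$$

We begin by locating the iterates.

**Lemma 4.1.** *Algorithm 3.1 is well defined, and each execution of step 2 is finite. Unless the algorithm exits at once, $y$ always lies in $C\cap B[c,R+3\beta_0]$. For every anchor $(a,\ell)$ of iteration $n$,*

$$d(x_n,a)\le2\beta_n+\sqrt{(L_n-\ell)_+}.\tag{4.1}$$

*If $m$ belongs to the block with start index $k$, then*

$$d(x_m,x_k)\le2\beta_m,\qquad d(z_m,x_m)\le\|\xi_m\|\le\beta_k,\tag{4.2}$$

$$\sum_{n=k}^mr_n\le\Gamma\sum_{n=k}^m\alpha_n^2,\qquad\sum_{n=k}^me_n\le\frac{\zeta\Gamma}{\mu}\sum_{n=k}^m\alpha_n^2.\tag{4.3}$$

*Proof.* Each anchor step adds $\beta_n^2$ to $L$, so step 2 ends. Inequality (4.1) is its stopping rule. With the anchor $(c,0)$ it gives $x_n\in B[c,R+2\beta_0]$. With the anchor $(x_k,L_k)$ it gives the first inequality in (4.2), because $L_m\le L_k$.

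We prove the remaining location claims by induction on the steps. Initially $d(c,y)\le R$, unless the algorithm exits at once.

An anchor step towards an earlier iterate stays in the convex set $C\cap B[c,R+3\beta_0]$. For a step towards $c$, let $w$ be the point before projection. It lies on the geodesic from $y\in C$ to $c$, so

$$d(c,\Pi_Cw)\le d(c,w)+d(w,y)=d(c,y).$$

Now consider a forward step. We have $p_k=0$, and by induction $\|p_n\|=d(z_{n-1},x_{n-1})\le\|\xi_{n-1}\|$ for $k<n\le m$. Therefore

$$\|\xi_m\|\le\sum_{i=k}^m\theta^{m-i}\alpha_i\le\frac{\alpha_k}{1-\theta}\le\beta_k.\tag{4.4}$$

Put $w:=\mathrm{Exp}_{x_m}\xi_m$. Then $d(w,z_m)\le d(w,x_m)\le\beta_0$, so $w,z_m\in B$. Lemma 2.1 with $q=x_m$ gives $d(z_m,x_m)\le\|\xi_m\|$. In particular $z_m\in B[c,R+3\beta_0]$, which completes the induction.

Finally, the first inequality in (4.4) and Young's convolution inequality give

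$$\sum_{n=k}^m\|\xi_n\|^2\le(1-\theta)^{-2}\sum_{n=k}^m\alpha_n^2.$$

Over the same range, $\sum r_n\le2\sum\|\xi_n\|^2$, and (3.5) gives $\sum e_n\le\zeta\mu^{-1}(1-\theta)^{-1}\sum r_n$. This proves (4.3). □

The next lemma measures the effect of forward steps on the distance to an arbitrary feasible point of $B$.

**Lemma 4.2.** *Let $q\in C\cap B$ and $\varphi:=d^2(\cdot,q)$. Put $\Delta_n:=0$ if $n$ is a start index, and $\Delta_n:=\varphi(x_n)-\varphi(x_{n-1})$ otherwise. Then*

$$\varphi(z_n)-\varphi(x_n)\le\theta\Delta_n+2\alpha_n\langle g_n,\mathrm{Exp}_{x_n}^{-1}q\rangle+\zeta r_n.\tag{4.5}$$

*If $m$ belongs to the block with start index $k$, then*

$$\sum_{n=k}^m\alpha_n\langle g_n,\mathrm{Exp}_{x_n}^{-1}q\rangle\ge-5\beta_kd(x_k,q)-2\beta_k^2-\frac{\zeta\Gamma}2\sum_{n=k}^m\alpha_n^2.\tag{4.6}$$

*Proof.* By (2.3) and (2.1),

$$\varphi(z_n)\le\varphi(x_n)-2\theta\langle p_n,\mathrm{Exp}_{x_n}^{-1}q\rangle+2\alpha_n\langle g_n,\mathrm{Exp}_{x_n}^{-1}q\rangle+\zeta\|\xi_n\|^2.$$

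If $n$ is not a start index, then $x_{n-1}=\mathrm{Exp}_{x_n}(-p_n)$, and (2.1) gives

$$-2\langle p_n,\mathrm{Exp}_{x_n}^{-1}q\rangle\le\Delta_n+\zeta\|p_n\|^2.$$

For a start index both sides vanish. This proves (4.5).

Summing (4.5) from $k$ to $m$, we obtain

$$2\sum_{n=k}^m\alpha_n\langle g_n,\mathrm{Exp}_{x_n}^{-1}q\rangle\ge\varphi(z_m)-\varphi(x_k)-\theta\big(\varphi(x_m)-\varphi(x_k)\big)-\zeta\sum_{n=k}^mr_n.$$

Let $D:=d(x_k,q)$. By (4.2), $d(z_m,x_k)\le3\beta_k$ and $d(x_m,x_k)\le2\beta_k$. Hence

$$\varphi(z_m)-\varphi(x_k)\ge-6\beta_kD,\qquad\varphi(x_m)-\varphi(x_k)\le4\beta_kD+4\beta_k^2.$$

Together with (4.3), this yields (4.6). □

We now justify the interpretation of $L$ given in Remark 3.1.

**Lemma 4.3.** *Let $s\in C$ satisfy $d^2(c,s)\le\mu R^2$, and suppose that the inequality in (1.2) holds for all feasible points of $B$. Then every pair $(y,L)$ held by the algorithm satisfies*

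$$d^2(y,s)+\mu L\le d^2(c,s).\tag{4.7}$$

*In particular, the algorithm never exits.*

*Proof.* We use induction on the steps. The pair $(c,0)$ satisfies (4.7) trivially. The initial pair satisfies it by Lemma 2.1, since $d(c,\Pi_Cc)\le d(c,s)\le R$. All other anchors are pairs held earlier.

Consider an anchor step towards $(a,\ell)$. Put $D:=d(y,a)$, $h:=\sqrt{(L-\ell)_+}$ and $t:=\beta_n/D$. By (3.2), $t\in(0,1/2)$ and

$$D^2-(L-\ell)\ge(D-h)(D+h)\ge2\beta_nD.$$

Let $w:=\mathrm{Exp}_y(t\,\mathrm{Exp}_y^{-1}a)$. By (2.3), (2.2) and the induction hypothesis,

$$\begin{aligned}d^2(c,s)-d^2(\Pi_Cw,s)&\ge\mu\big[(1-t)L+t\ell+t(1-t)D^2\big]\\&=\mu\big[L+t\big(D^2-(L-\ell)\big)-\beta_n^2\big]\\&\ge\mu(L+\beta_n^2).\end{aligned}$$

Thus anchor steps preserve (4.7).

For a forward step, apply (4.5) with $q=s$. The inner product there is nonpositive. If $n$ is not a start index, then $\Delta_n=\varphi(z_{n-1})-\varphi(x_{n-1})$. Induction within the block and (3.5) therefore give

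$$d^2(z_n,s)-d^2(x_n,s)\le\mu e_n.$$

Hence $(z_n,L_n-e_n)$ satisfies (4.7).

Finally, (4.7) implies $L\le d^2(c,s)/\mu\le R^2$, so no exit occurs. □

A call that never exits approaches a solution, whether or not a Minty solution exists.

**Lemma 4.4.** *Suppose that (A3) holds and that the algorithm never exits. Then $L_n$ tends to a finite limit $L_\infty\le R^2$, and $\{x_n\}$ has a cluster point in $\mathscr S\cap B[c,R]$.*

*Proof.* Let $\nu_k$ be the number of anchor steps in iteration $k$. Then

$$L_n=d^2(c,C)+\sum_{k\le n}\nu_k\beta_k^2-\sum_{k<n}e_k\le R^2.$$

By (4.3) and (A3), $\sum_ke_k<\infty$. Consequently

$$\sum_k\nu_k\beta_k^2\le R^2+\sum_ke_k<\infty,\tag{4.8}$$

and $L_n$ converges. By (4.1), all cluster points of $\{x_n\}$ lie in $C\cap B[c,R]$, and hence in the interior of $B$. If such a point is not a solution, Lemma 2.2 supplies $q\in C\cap B$, $\sigma>0$ and a neighborhood $U$ of the point such that

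$$\langle g_n,\mathrm{Exp}_{x_n}^{-1}q\rangle\le-\sigma\quad\text{whenever}\quad x_n\in U.\tag{4.9}$$

Suppose first that there is a last start index $k$. Then $x_n\to x_k$ by (4.2). Condition (A3) implies $\sum_n\alpha_n=\infty$. If $x_k\notin\mathscr S$, then by (4.9) the left side of (4.6) tends to $-\infty$ as $m\to\infty$, while the right side stays bounded. Hence $x_k\in\mathscr S$.

Suppose now that there are infinitely many start indices. For each start index $k$, let $A_k$ be the sum of $\alpha_n$ over its block. Since $\nu_k\ge1$ at every start index $k\ge1$, (4.8) shows that the sum of $\beta_k^2$ over the start indices is finite. On the other hand,

$$\infty=\sum_n\alpha_n\beta_n\le\sum_{k\ \text{start}}\beta_k^2\cdot\frac{A_k}{\beta_k}.$$

We can therefore choose start indices $k_j\to\infty$ with $A_{k_j}/\beta_{k_j}\to\infty$. By compactness, we may assume $x_{k_j}\to\bar x$.

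Assume that $\bar x\notin\mathscr S$. By (4.2), all iterates of the block starting at $k_j$ lie in $U$ for large $j$. Apply (4.6) to this entire block, use (4.9), and divide by $A_{k_j}$. We obtain

$$\sigma\le\big(5d(x_{k_j},q)+2\beta_0\big)\frac{\beta_{k_j}}{A_{k_j}}+\frac{\zeta\Gamma}2\alpha_{k_j}.$$

The right side tends to zero, which is a contradiction. Thus $\bar x\in\mathscr S$. □

The anchors indexed by $\mathscr N$ turn this into convergence of the whole sequence.

**Lemma 4.5.** *Under the assumptions of Lemma 4.4, if $\mathscr N$ is infinite, then $\{x_n\}$ converges to a point of $\mathscr S\cap B[c,R]$.*

*Proof.* For each $k\in\mathscr N$, (4.1) gives

$$\limsup_{n\to\infty}d(x_n,x_k)\le\sqrt{(L_\infty-L_k)_+}.$$

The right side tends to zero as $k\to\infty$ in $\mathscr N$. Thus $\{x_n\}$ is a Cauchy sequence, and its limit is the cluster point found in Lemma 4.4. □

We can now prove the main result for Hadamard manifolds.

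**Theorem 4.1.** *Let $\mathscr M$ be a Hadamard manifold, let (A1)–(A3) hold, and run Algorithm 3.2.*

1. *If $\mathscr S_M\ne\emptyset$, then some call never exits.*
2. *If some call never exits and $\mathscr N$ is infinite, then its iterates converge to a point $\bar x\in\mathscr S$ with $d(u,\bar x)\le d(u,s)$ for all $s\in\mathscr S_M$.*
3. *Let $V$ be pseudomonotone, or more generally let $\mathscr S\subset\mathscr S_M$, and let $\mathscr N$ be arbitrary. Then some call never exits if and only if $\mathscr S\ne\emptyset$. In that case $\mathscr S$ has a unique point nearest to $u$, and the iterates converge to it.*

*Proof.* The first assertion follows from Lemma 4.3, because $R$ doubles after each exit.

Consider a call that never exits, with radius $R$, and put $\Lambda:=(L_\infty)_+\le R^2$. We claim that

$$\limsup_{n\to\infty}d^2(u,x_n)\le\Lambda,\qquad\limsup_{n\to\infty}d^2(x_n,s)\le d^2(u,s)-\Lambda\tag{4.10}$$

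for all $s\in\mathscr S_M\cap B[u,R]$. The first inequality follows from (4.1). If $L_\infty\ge0$, the second follows from (4.7) with $\mu=1$. If $L_\infty<0$, then $\Lambda=0$, so $x_n\to u$ and the second inequality holds as well.

If $\mathscr N$ is infinite, Lemma 4.5 gives $x_n\to\bar x\in\mathscr S\cap B[u,R]$. For $s\in\mathscr S_M\cap B[u,R]$, (4.10) yields

$$d^2(u,\bar x)+d^2(\bar x,s)\le d^2(u,s).$$

For any other $s\in\mathscr S_M$ we have $d(u,\bar x)\le R<d(u,s)$. This proves the second assertion.

Now let $\mathscr S\subset\mathscr S_M$. The equivalence in the third assertion follows from the first assertion and Lemma 4.4. Let $\bar x\in\mathscr S\cap B[u,R]$ be a cluster point, so that $d^2(u,\bar x)\le\Lambda$. Take any $s\in\mathscr S$ with $d(u,s)\le d(u,\bar x)$. By (4.10),

$$\limsup_{n\to\infty}d^2(x_n,s)\le d^2(u,\bar x)-\Lambda\le0.$$

The choice $s=\bar x$ shows that $x_n\to\bar x$. Every other admissible $s$ is then also the limit, so it equals $\bar x$. Hence $\bar x$ is the unique nearest solution. □

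The third assertion gives the conclusion of [21, Theorem 4.1] for set-valued fields, with no global curvature bound and no condition on half-spaces. The first two also dispense with pseudomonotonicity. The same lemmas cover arbitrary complete manifolds.

**Theorem 4.2.** *Let $\mathscr M$ be complete, let (A1)–(A3) hold, let $\mathscr N$ be infinite, and run Algorithm 3.3.*

1. *If some call never exits, then its iterates converge to a point $\bar x\in\mathscr S$.*
2. *If the list is an $\eta$-cover and $\mathscr S_M\neq\emptyset$, then some call never exits, and*
$$d(u,\bar x)\le d(u,\mathscr S_M)+\eta.$$
3. *If the list enumerates the union of one $(1/i)$-cover for each $i\ge1$, and a local Minty solution exists, then some call never exits.*

*Proof.* The first assertion is Lemma 4.5.

For the second, let $s\in\mathscr S_M$ and choose $j^*$ with $d(c_{j^*},s)\le R_{j^*}/2$. Then $d^2(c_{j^*},s)\le\mu R_{j^*}^2$. By Lemma 4.3, call $j^*$ never exits if it is reached. Hence the final call has an index $j\le j^*$, and Lemma 4.5 gives

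$$d(u,\bar x)\le d(u,c_j)+R_j\le d(u,c_{j^*})+\frac\eta2\le d(u,s)+\eta.$$

Taking the infimum over $s$ proves the estimate.

For the third, let $s$ be a local Minty solution. The list contains pairs with $d(c_j,s)\le R_j/2$ and $R_j$ arbitrarily small. For one of them, $B[c_j,2R_j]$ lies in the neighborhood of $s$ on which (1.2) holds. Lemma 4.3 applies to that call, so either it or an earlier call never exits. □

## 5. Complexity and an Impossibility Result

For a discontinuous field, the residual at a single point need not be small near a solution. We therefore use an averaged notion in the spirit of Goldstein [9]. Let $\mathscr M$ be a Hadamard manifold. We call $x\in C$ a *$(\delta,\epsilon)$-solution* if there are finitely many $y_i\in C\cap B[x,\delta]$, vectors $w_i\in V(y_i)$ and weights $\lambda_i\ge0$ with sum one such that

$$\sum_i\lambda_i\langle w_i,\mathrm{Exp}_{y_i}^{-1}q\rangle\ge-\epsilon\big(d(x,q)+\delta\big)\quad\text{for all}\quad q\in C.\tag{5.1}$$

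By Lemma 2.2, any limit of such points as $\delta,\epsilon\to0$ belongs to $\mathscr S$. For unconstrained Euclidean problems, (5.1) implies $\|\sum_i\lambda_iw_i\|\le\epsilon$.

**Theorem 5.1.** *Let $\mathscr M$ be a Hadamard manifold with curvature at least $-\kappa\le0$, and let (A1) hold. Suppose that $\mathscr S_M\cap B[u,R]\ne\emptyset$ and that $V$ is bounded by $M$ on $C\cap B[u,2R]$. Given $0<\delta\le R$ and $0<\epsilon\le M$, run Algorithm 3.1 with $c=u$, $\mu=1$, $\mathscr N=\emptyset$ and*

$$\zeta=1+6R\sqrt\kappa,\qquad K=\Big\lceil\frac{200\,\Gamma\zeta M^2}{\epsilon^2}\Big\rceil,\qquad\beta_n\equiv\frac\delta2,\qquad\alpha_n\equiv\frac{5\delta M}{\epsilon K}.$$

*Stop as soon as $K$ iterations of one block are complete. This happens after at most $K(1+8R^2/\delta^2)$ evaluations of $V$ and at most $8R^2/\delta^2$ anchor steps. The first point $x_k$ of that block is a $(\delta,\epsilon)$-solution, and $d(u,x_k)\le d(u,\mathscr S_M)+\delta$.*

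*Proof.* Write $\alpha,\beta$ for the constant steps and put $\tau:=\epsilon/M\le1$. Then

$$K\alpha=\frac{10\beta}\tau,\qquad\alpha\le\frac{\beta\tau}{20\,\Gamma\zeta},\qquad\zeta\Gamma K\alpha^2\le\frac{\beta^2}2.\tag{5.2}$$

In particular, (A2) holds. The ball $B$ has radius at most $3R$, so it is $(1,\zeta)$-regular. By Lemma 4.3, the algorithm never exits. Inequalities (4.1) and (4.7) give $d(u,x_n)\le\delta+d(u,\mathscr S_M)\le2R$ for all $n$.

By (4.3) and (5.2), a block with fewer than $K$ iterations lowers $L$ by at most $\beta^2/2$. The anchor step that follows it raises $L$ by $\beta^2$. Initially $L\ge0$, and always $L\le R^2$. Hence the number $J$ of such blocks before the stop is at most $2R^2/\beta^2=8R^2/\delta^2$. There are at most $(J+1)K$ evaluations. The number of anchor steps is at most $(R^2+J\beta^2/2)/\beta^2\le8R^2/\delta^2$.

Let $k$ be the start index of the final block. Take any $q\in C$ and put $D:=d(x_k,q)$. On a Hadamard manifold, (2.3) holds for all $q\in C$. The proof of Lemma 4.2 uses (2.1) only on segments inside $B[x_k,3\beta]$. By Proposition 2.1, (4.6) therefore holds for this $q$ with $\zeta$ replaced by

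$$\zeta_q:=1+\sqrt\kappa\,(D+3\beta).$$

Since $1+3\beta\sqrt\kappa\le\zeta$, we have $\beta\zeta_q\le\zeta(\beta+D)$. Dividing (4.6) by $K\alpha$ and using (5.2), we get

$$\frac1K\sum_{n=k}^{k+K-1}\langle g_n,\mathrm{Exp}_{x_n}^{-1}q\rangle\ge-\tau\Big(\frac D2+\frac\beta5+\frac{\beta+D}{40}\Big)\ge-\tau(D+\delta).$$

All these $x_n$ lie in $B[x_k,\delta]$ by (4.2). If some $v_n$ vanishes, then (5.1) holds with that single vector. Otherwise take $\lambda_n$ proportional to $1/\|v_n\|$. The left side of (5.1) is then the left side above multiplied by the harmonic mean of the numbers $\|v_n\|$. This mean is at most $M$, and (5.1) follows. □

We next show that the tolerance $\eta$ in Theorem 4.2 cannot be removed. By a *deterministic method* we mean a rule that, at each step $n$, chooses a query point $y_n\in C$ and an estimate $x_n\in C$ as functions of the earlier answers. The answer $v_n$ is the value at $y_n$ of an unknown selection of $V$.

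**Proposition 5.1.** *Let $\mathscr M=(\mathbb R/8\mathbb Z)\times\mathbb R$ be the flat cylinder, $C=[-1,1]^2$ and $u=(4,0)$. No deterministic method produces estimates converging to a solution nearest to $u$ for every selection of every monotone field that satisfies (A1) and has $\mathscr S\ne\emptyset$.*

*Proof.* Suppose that such a method exists. The set $C$ is isometric to the Euclidean square, and

$$d^2(u,(t,w))=(4-|t|)^2+w^2\quad\text{for}\quad(t,w)\in C.$$

If $f:\mathbb R^2\to\mathbb R$ is convex, then $V=\partial f$ is monotone and satisfies (A1), and $\mathscr S$ is the set of minimizers of $f$ on $C$.

Put $b_i:=1/2+2^{-i-1}$ for $i\ge0$. For slopes $1=\sigma_1\ge\sigma_2\ge\dots>0$, to be chosen below, and $h\in[-1,1]$, define

$$\ell_i(t):=\sigma_i\big((-1)^it-b_i\big),\qquad m_j:=\max\{0,\ell_1,\dots,\ell_j\},$$

$$f_{j,h}(t,w):=\max\{|w-h|,\,m_j(t)\}.$$

The minimizers of $f_{j,h}$ on $C$ form the segment with endpoints $((-1)^jb_j,h)$ and $((-1)^{j-1}b_{j-1},h)$. The second endpoint is the unique minimizer nearest to $u$.

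At a query $(t,w)$, we answer $(0,\operatorname{sign}(w-h))$ if $|w-h|>m_j(t)$. If $|w-h|<m_j(t)$, we answer with the gradient of the first maximal $\ell_i$, $i\le j$. These answers are subgradients of $f_{j,h}$.

For fixed $\sigma_1,\dots,\sigma_j$, the answers belong to a finite set, so the method has only countably many possible queries. Thus, for all $h$ outside a countable set, the tie $|w-h|=m_j(t)$ never occurs.

Set $I_0:=[-1,1]$ and $n_0:=0$. At stage $j\ge1$, choose such an $h=h_j$ in the interior of $I_{j-1}$ and run the method on $f_{j,h_j}$. By assumption, there is $n_j>n_{j-1}$ such that the first coordinate $t_{n_j}$ of $x_{n_j}$ satisfies

$$(-1)^{j-1}t_{n_j}>\frac12.\tag{5.3}$$

Choose a compact interval $I_j\subset I_{j-1}$ with $h_j$ in its interior, so small that no tie occurs at $y_0,\dots,y_{n_j}$ for any $h\in I_j$. The answers at these points do not depend on $h\in I_j$, and the values $f_{j,h}(y_n)$ are positive. Choose $\sigma_{j+1}\in(0,\sigma_j]$ smaller than the minimum of $f_{j,h}(y_n)$ over $n\le n_j$ and $h\in I_j$. Since $\ell_i<\sigma_i$ on $C$, the pieces added later change neither these values nor these answers. All later stages therefore repeat stage $j$ up to step $n_j$.

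Finally take $h\in\bigcap_jI_j$ and $f:=\sup_jf_{j,h}$. This function is convex and Lipschitz, and its minimizers on $C$ form the segment $[-1/2,1/2]\times\{h\}$. For $n\le n_j$ we have $f(y_n)=f_{j,h}(y_n)$, so every answer given is a subgradient of $f$. The stages thus combine into one run of the method for $V=\partial f$. In this run (5.3) holds for every $j$, so $\{x_n\}$ does not converge. This is a contradiction. □

## 6. Concluding Remarks

We have replaced projections onto half-spaces by anchor steps controlled by a single scalar. For upper semicontinuous fields with compact convex values and a Minty solution, this gives convergence of the whole sequence on every complete Riemannian manifold. On Hadamard manifolds the limit is at least as close to the prescribed point as any Minty solution, and it is the nearest solution in the pseudomonotone case. On general manifolds this distance estimate holds up to a positive tolerance, which cannot be removed in general.

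The results concern a new method, and we make no claim about the algorithm of [21] under weaker hypotheses. Our steps diminish, so line-search methods may be faster on smooth problems where they apply. We have not made numerical comparisons. Algorithm 3.3 may visit a number of balls that grows exponentially with the dimension. It remains to determine when this search can be avoided, and whether the curvature factor in Theorem 5.1 is necessary.
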